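# CAPACITATED NETWORK DESIGN WITH GIVEN RESIDUES: THE LIMITS OF SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider undirected one facility network design with splittable flows and no flow costs. Sastry (1997) showed that shortest paths solve the two commodity problem when the two residues add up to more than one batch. For any number of commodities, we determine exactly which demand graphs and residues guarantee that shortest paths are optimal. If three origin destination pairs are disjoint, there is no such guarantee unless every demand is a multiple of the batch size.

Suppose further that some cut separates three disjoint pairs and that its demand is not a multiple of the batch size. We show that the problem is then strongly NP-hard, even with the demand graph, batch size and residues fixed. Moreover, extended formulations of its convex hull need $2^{\Omega(n/\log n)}$ inequalities on some $n$ node networks. Both bounds hold for three disjoint pairs with batch size two and a single odd demand. For four or more pairwise disjoint pairs, they hold whenever some demand is not a multiple of the batch size.

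**Key words and phrases:** network design, residues, metric inequalities, NP-completeness, convex hull

## 1 Introduction

In this paper, we ask what the residues of the demands can tell us about a capacitated network design problem. Let $G=(N,A)$ be a connected undirected graph with $n$ nodes and $m$ arcs. For $k=1,\dots,K$, a positive integer demand $d_k$ must be sent from $O_k$ to $D_k$. Any number of batches of an integer size $C$ can be installed on arc $(i,j)$, at cost $w_{ij}\ge0$ each. We measure flows in batches and write $q_k=d_k/C$.

**Problem MCOF**

$$\text{Min}\sum_{(i,j)\in A}w_{ij}y_{ij}$$

subject to:

$$\sum_j(x^k_{ji}-x^k_{ij})=\begin{cases}-q_k& i=O_k\\ q_k& i=D_k\\ 0&\text{otherwise}\end{cases}$$

$$y_{ij}\ge\sum_k(x^k_{ij}+x^k_{ji}),\qquad x,y\ge0,\quad y\text{ integer}.$$

We say that $y$ *supports* $q$ if such a flow $x$ exists. The *demand graph* $H$ has the terminals as nodes and the *pairs* $O_kD_k$, assumed distinct, as edges.

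Write $d_k=\mu_kC+r_k$ with *residue* $0<r_k\le C$. Commodity $k$ has *rounded demand* $b_k=\mu_k+1$ and *slack*

$$\delta_k=b_k-q_k=1-r_k/C.$$

Let $\sigma=\sum_k\delta_k$. A set $S$ of terminals *separates* the pairs with exactly one end in $S$, and $\delta(S)$ denotes their total slack.

Let $a_k$ be the shortest distance from $O_k$ to $D_k$. The optimal cost satisfies

$$\sum_k q_ka_k\ \le\ OPT\ \le\ \sum_k b_ka_k.\tag{1}$$

The lower bound is the value of the linear programming relaxation. The upper bound comes from buying $b_k$ batches along a shortest path for each $k$. We call $(H,\delta)$ *roundable* if the upper bound is optimal for all networks, costs and integers $\mu_k\ge 0$.

Sastry (1997, Theorem 3) showed that two commodities are roundable when $r_1+r_2>C$, that is, when $\sigma<1$. He asked for more general conditions that make the multi commodity problem easy. We find all roundable $(H,\delta)$, and we show that his condition does not make even three commodities easy.

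Magnanti and Mirchandani (1993) and Chopra, Gilboa and Sastry (1998) proved hardness for single commodity variants that have flow costs or several facility types. Neither feature is present here. Rounded metric inequalities were studied by Bienstock, Chopra, Günlük and Tsai (1998); see also Atamtürk and Günlük (2017). Our positive results apply this rounding to theorems of Karzanov (1987, 1989) and Hirai (2010).

Three disjoint pairs are known to force flows with unbounded denominators (Lomonosov (1985)), and three commodities can prevent contraction of an infeasible network to bounded size (Krauthgamer and Mosenzon (2022)). Those results concern given capacities. Our construction draws on two further ideas: encoding linear equations by flows (Itai (1978)) and encoding them by three families of sums (De Loera and Onn (2006)).

In the next section we treat demand graphs without three disjoint pairs. In Section 3 we give the main construction and complete the characterization. Section 4 proves NP-completeness, and Section 5 gives the lower bound for the convex hull.

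## 2 At Most Two Disjoint Pairs

Write the two sides of $K_{2,3}$ as $\{u,v\}$ and $\{s_1,s_2,s_3\}$. Let $\Gamma$ be the graph with nodes $s_i,t_j,m_{ij}$ ($1\le i,j\le3$) and $c$, in which $m_{ij}$ is joined to $s_i$, $t_j$ and $c$. It has diameter 4. Let $\rho_Q$ denote distance in a graph $Q$ with unit lengths.

We use the following result of Karzanov and Hirai. A stronger packing form is given in Hirai (2010, Theorems 1.1–1.3).

**Metric criterion.** *Suppose $H$ has no three disjoint pairs. Then $y\ge0$ supports $q$ if and only if*

$$\sum_{(i,j)\in A}y_{ij}\,\rho_Q(\phi(i),\phi(j))\ \ge\ \sum_kq_k\,\rho_Q(\phi(O_k),\phi(D_k))\tag{2}$$

*for every map $\phi$ from $N$ to the nodes of $Q$. Here $Q$ ranges over $K_2$ and $K_{2,3}$, and also over $K_{3,3}$ and $\Gamma$ if $H$ consists of two disjoint triangles.*

To *place* a terminal at a node means to attach it there by an arc of cost zero. Such arcs can be given ample capacity, and we ignore them. A placement of the terminals in $Q$ is *rigid* if only constant real arc weights have the following property: for each $k$, all $\rho_Q$-shortest $O_k$–$D_k$ paths have equal weight.

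**Lemma 1** *If a rigid placement in a connected graph $Q$ with unit costs has $\sum_k\delta_ka_k\ge1$, then $(H,\delta)$ is not roundable.*

**Proof**

To each shortest path $P$ of commodity $k$, associate the vector $(\chi_P,e_k)$. Here $\chi_P$ is its incidence vector and $e_k$ is a unit vector. These vectors lie in the hyperplane

$$\Big\{(y,q):\sum y_{ij}=\sum_ka_kq_k\Big\}.$$

By rigidity, every vector orthogonal to all of them is normal to this hyperplane. Hence they span it.

Let $\delta'=\delta/\sum_k\delta_ka_k$, so that $\delta'\le\delta$, and fix an arc $f$. Then $(-\chi_f,-\delta')$ is a linear combination of the path vectors. Add the same large integer to every coefficient. The result is a nonnegative flow with integer loads $y$ and values $b-\delta'$, for some positive integer vector $b$. This $y$ supports $b-\delta$ and costs $\sum_kb_ka_k-1$.

□

**Lemma 2** *The following placements are rigid:*

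*(i) any placement in $K_2$;*

*(ii) any placement in $K_{2,3}$ with pairs at $uv$, $s_1s_2$, $s_1s_3$ and $s_2s_3$;*

*(iii) the placement of two triangles at $\{s_1,s_2,s_3\}$ and $\{t_1,t_2,t_3\}$ in $\Gamma$.*

**Proof**

Case (i) is trivial. For the others, note that three numbers with zero pairwise sums are all zero.

In (ii), let $\alpha_i,\beta_i$ be the weights of $(u,s_i),(v,s_i)$. The pairs $s_is_j$ give $\alpha_i=\beta_i$. The pair $uv$ shows that $\alpha_i+\beta_i$ is constant.

In (iii), let $\alpha_{ij},\beta_{ij},\gamma_{ij}$ be the weights of the arcs from $m_{ij}$ to $s_i,t_j,c$. The $s_i$–$s_{i'}$ paths through $c$ show that $\alpha_{ij}+\gamma_{ij}$ is a number $A_i$ independent of $j$. Comparing them with the paths through $t_j$ gives $\alpha_{ij}+\beta_{ij}=A_i$. By symmetry, $\beta_{ij}+\gamma_{ij}=\alpha_{ij}+\beta_{ij}=B_j$ for some $B_j$. Thus $A_i=B_j$ for all $i,j$, and all the weights are equal.

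□

**Theorem 1** *Suppose $H$ has no three disjoint pairs. If $H$ consists of two disjoint triangles, then $(H,\delta)$ is roundable if and only if $\sigma<1/4$. Otherwise it is roundable if and only if*

*(i) $\delta(S)<1$ for every set $S$ of terminals, and*

*(ii) $2\sigma-\delta(T)<1$ for every triangle $T$ of $H$ that is disjoint from some pair.*

**Proof**

Let an integer vector $y$ support $q=b-\delta$. If

$$\sum_k\delta_k\,\rho_Q(\phi(O_k),\phi(D_k))<1,\tag{3}$$

then integrality shows that (2) also holds with $b$ in place of $q$. If all the inequalities (2) hold for $b$, then $y$ supports $b$ and costs at least $\sum_kb_ka_k$.

For two disjoint triangles, $\sigma<1/4$ implies (3), since each $Q$ has diameter at most 4. If $\sigma\ge1/4$, apply Lemma 1 to the placement in $\Gamma$, where every $a_k$ equals 4.

Now suppose $H$ is not two disjoint triangles. Let $T$ be a triangle disjoint from some pair. Since there are no three disjoint pairs:

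(a) any two pairs disjoint from $T$ meet;

(b) a pair separated by $T$ meets every pair disjoint from $T$.

By (a), the pairs disjoint from $T$ form a star or a triangle. In the latter case (b) would make $H$ two disjoint triangles, so they form a star. Place $T$ at $s_1,s_2,s_3$, the centre of the star at $u$, and the other terminals at $v$. Then $\sum_k\delta_ka_k=2\sigma-\delta(T)$. By Lemmas 1 and 2, condition (ii) is necessary. Placements in $K_2$ show that (i) is necessary.

Conversely, assume (i) and (ii). By (i), all the cut inequalities ($Q=K_2$) hold for $b$. Consider a map $\phi$ to $K_{2,3}$.

If no pair maps onto $uv$, add the inequalities for the cuts $\{s_1\},\{s_2\},\{s_3\}$. If no pair maps onto $s_1s_2$, add those for $\{u,s_3\}$ and $\{v,s_3\}$; the cases $s_1s_3$ and $s_2s_3$ are symmetric. In each case the sum of the cut metrics is zero on the missing pair and equals $\rho_Q$ elsewhere. Hence (2) holds for $b$.

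Otherwise, choose pairs mapping onto $uv,s_1s_2,s_1s_3,s_2s_3$. The last three are disjoint from the first. They therefore meet pairwise, and they form a triangle $T$. By (b), each pair separated by $T$ has its ends mapped to adjacent nodes. The left side of (3) is thus at most $2\sigma-\delta(T)<1$.

□

For two commodities, Theorem 1 recovers Sastry's condition and shows that it is necessary.

**Example 1**

Take $K_{2,3}$ with unit costs and $C=2$. Let the demand be 3 for $uv$ and 2 for each $s_is_j$, so that $\sigma=1/2$. The shortest path solution costs 10.

Now send half a batch from $u$ to $v$ through each $s_i$. Send a quarter of each other demand through $u$, and the rest through $v$. The loads are 1 on the arcs at $u$ and 2 on the arcs at $v$, for a cost of 9.

□

## 3 Three Disjoint Pairs

Call a solution *lossless* if it attains the lower bound in (1). Equivalently, all flow follows shortest paths, and $y$ equals the load on every arc of positive cost. Finding such a solution amounts to routing the demands on shortest paths with integer loads.

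Suppose pairs 1, 2 and 3 are disjoint. We first route the residues in a small network, the *frame*. To each frame arc we attach a *gadget*, which carries whole batches of these three commodities and brings the load of that arc up to an integer. A gadget can do this only by using parts that correspond to a set cover.

The data are a ground set $U$ with $h\ge1$ elements, a family $\mathcal W$ of subsets of $U$ (repetitions allowed), and an integer $R\ge2$ with $R\ge|W|$ for all $W\in\mathcal W$. Put $L=16C$.

Every node $v$ receives a position $\pi(v)\in\mathbb Z^3$, and different nodes may have the same position. The cost of arc $(v,v')$ is $\max_k|\pi_k(v)-\pi_k(v')|$. A coordinate attaining this maximum is *dominant* on the arc.

**The frame.** Put $\pi(O_k)=-Le_k$ and $\pi(D_k)=Le_k$ for $k=1,2,3$, and call $O_k$ and $D_k$ *opposite*. Join every two of these six nodes that are not opposite. This gives twelve arcs of cost $L$. Any further terminals will be placed at frame nodes.

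**The gadget for arc $(O_1,O_2)$.** Its new nodes are called *points* and *lines*. A point *lies on* a line if an arc joins them. Each line has type $(1,2)$, $(2,3)$ or $(3,1)$.

A *ring* is a cyclic list of an even number of points, with a new line through each two consecutive points. These lines alternate between types $(2,3)$ and $(3,1)$, beginning with $(2,3)$ between the first two points. Odd numbered points are *positive*, and the others are *negative*.

Let $c_i=(L/2-i,\ i-L/2,\ 0)$. A point at $c_i$ or $c_i\pm e_3$ has *level* $i$.

1. For $i=1,\dots,L-1$, create ring $i$, with points at $c_{i-1},\ c_i+e_3,\ c_{i+1},\ c_i-e_3$ in this order. In ring 1, use $2h+1$ consecutive copies of the second point. Exactly $h$ of the copies are positive.
2. For each $W\in\mathcal W$, create ring $W$, with $2R$ points at $c_1+e_3$.
3. For each element of $U$, create a line of type $(1,2)$. It passes through one positive copy in ring 1, and through one negative point of ring $W$ for each $W$ containing the element. Different elements use different points.
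4. For $i=1,\dots,L-1$, create a line of type $(1,2)$ through all points of level $i$ not used in step 3.
5. Let $p^-$ and $p^+$ be the unique points of levels $0$ and $L$. Join every point to $O_1,O_2,O_3$, but omit $(O_1,p^-)$ and $(O_2,p^+)$. Join every line of type $(j,k)$ to $D_j$ and $D_k$.

Each point lies on one line of each type, except that $p^-$ and $p^+$ have no line of type $(1,2)$. Let $\lambda^+$ be the line of type $(2,3)$ through $p^+$, and $\lambda^-$ the line of type $(3,1)$ through $p^-$.

It remains to position the lines. Let $\lambda$ have type $(j,k)$, and let $l$ be the third index. All its points have the same value of $\pi_j-\pi_k$. Choose as its *base* a point $p$ on it that minimizes $\pi_l-\pi_j$. The base is $p^+$ or $p^-$ exactly for the lines $\lambda^+$ and $\lambda^-$. Put

$$\pi(\lambda^\pm)=\pi(p^\pm)+(3,3,3),\qquad \pi(\lambda)=\pi(p)+(3,3,3)-e_l\quad\text{for the other lines}.$$

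**The network.** For each other frame arc, choose a signed permutation of the coordinates taking $O_1,O_2$ to its ends, and attach the corresponding image of the gadget. The twelve gadgets share only frame nodes.

The costs of frame and gadget arcs are positive integers at most $2L$. The distance between two frame nodes is $2L$ if they are opposite and $L$ otherwise. A *segment* is a shortest path between two frame nodes with no frame node in its interior. Statements about one gadget use the labels of the gadget for $(O_1,O_2)$.

**Lemma 3** *The segments in the gadget are its paths of the form $O_k,p,\lambda,D_k$, together with*

$$O_1,p^+,\lambda^+,D_2\qquad\text{and}\qquad O_2,p^-,\lambda^-,D_1.$$

**Proof**

We first find the dominant coordinates. Let $p$ lie on a line $\lambda$ of type $(j,k)$. In the coordinate order $j,k,l$, the difference $\pi(\lambda)-\pi(p)$ is $(3,3,3)$ on the two arcs $(p^\pm,\lambda^\pm)$. On every other such arc it is one of

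$$(3,3,2),\quad(3,3,1),\quad(3,3,0),\quad(4,4,1),\quad(4,4,2),$$

so exactly $j$ and $k$ are dominant.

Every point and line satisfies

$$|\pi_1+\pi_2|\le6,\qquad|\pi_3|\le4,\qquad|\pi_1|,|\pi_2|\le L/2+3.$$

Also $|\pi_1-\pi_2|\le L-1$, except at $p^\pm$ and $\lambda^\pm$. Hence $|\pi_j|+|\pi_k|<L$ for $j\ne k$, except for $\{j,k\}=\{1,2\}$ at those four nodes. It follows that only coordinate $k$ is dominant on a gadget arc at $O_k$ or $D_k$, apart from

$$(O_1,p^+),\quad(O_2,p^-),\quad(\lambda^+,D_2),\quad(\lambda^-,D_1).\tag{4}$$

The difference of positions is $(L/2,L/2,0)$ on the first two of these and $(L/2-3,L/2-3,-3)$ on the last two. On every gadget arc, the dominant coordinates increase in the direction origin, point, line, destination.

An $O_k$–$D_k$ path costs $2L$ exactly when $\pi_k$ increases by the cost of each arc. This gives the first family of segments.

On a segment of cost $L$, two coordinates each change by $L$, so both are dominant on every arc. Its end arcs are therefore in (4), and the two coordinates are 1 and 2. At $p^\pm$ and $\lambda^\pm$, these are both dominant only on the arcs (4) and $(p^\pm,\lambda^\pm)$. This gives the last two paths, each of which costs $L$.

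□

Call a flow on the segments of a gadget *packed* if every arc of the gadget has integer load. Its *totals* are the amounts sent between $O_1D_2$, $O_2D_1$, $O_1D_1$, $O_2D_2$ and $O_3D_3$, in this order. A subfamily of $\mathcal W$ is an *exact cover* if it partitions $U$.

**Lemma 4**

*(i) The totals of a packed flow are congruent modulo 1 to $(\theta,\theta,-\theta,-\theta,0)$ for some $\theta\in\{0,1/L,\dots,(L-1)/L\}$, called its phase. If $\theta\ne0$, there is a cover $\mathcal U\subseteq\mathcal W$ of $U$ such that $(O_3,p)$ has load at least 1 for every point $p$ in the rings of $\mathcal U$.*

*(ii) For every nonzero $\theta$ in this set and every exact cover $\mathcal U$, there is a packed flow with totals*

$$(\theta,\ \theta,\ M-\theta,\ M-\theta,\ M+1).$$

*Here $M+1$ is the number of points carrying flow, and $M+1\le4L+2h+2R|\mathcal U|$. Every arc $(O_3,p)$ has load at most 1, and the rings of $\mathcal W\setminus\mathcal U$ carry no flow.*

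**Proof**

Call a function $z$ from the points to $\mathbb R/\mathbb Z$ *balanced* if it sums to zero on every line. We first describe these functions.

The lines of a ring require $z$ to take one value on its positive points and the negative of that value on the others. Call this value $z_i$ for ring $i$ and $z_W$ for ring $W$. The lines of step 3 require

$$z_1=\sum_{W\ni u}z_W\qquad(u\in U).\tag{5}$$

Given (5), the lines of step 4 require a zero sum over each level $1,\dots,L-1$. With $z_0=z_L=0$, this reads $z_{i-1}-2z_i+z_{i+1}=0$, since the rings $W$ and the extra copies in ring 1 contribute zero. Equivalently,

$$z_i=iz_1,\qquad Lz_1=0.\tag{6}$$

In particular, $z(p^-)=z_1$ and $z(p^+)=-z_1$.

(i) Say that flow on a segment ending at $D_k$ has *colour* $k$. An arc into a line of type $(j,k)$ carries only colours $j$ and $k$. Let $z(p)$ be the amount of colour 2 going from $p$ to its line of type $(2,3)$, modulo 1.

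Since all loads are integers, we obtain the following congruences in turn.

- Colour 3 on that arc is $-z(p)$.
- Since $(O_3,p)$ carries exactly the colour 3 flow through $p$, colour 3 on the arc to the line of type $(3,1)$ is $z(p)$.
- Colour 1 on the latter arc is $-z(p)$.
- If $p\ne p^\pm$, then $(O_1,p)$ carries exactly the colour 1 flow through $p$. So colour 1 on the arc to the line of type $(1,2)$ is $z(p)$.

For a line $\lambda$ of type $(j,k)$, the load of $(\lambda,D_j)$ is therefore congruent to the sum of $z$ over its points. Hence $z$ is balanced.

Let $\theta\in[0,1)$ represent $-z_1$. By (6), it is a multiple of $1/L$. The first two totals are congruent to $z(p^+)=\theta$ and $-z(p^-)=\theta$. The other three congruences follow because the gadget delivers an integer amount to each $D_k$.

If $\theta\ne0$, then by (5) the sets with $z_W\ne0$ cover $U$. Every point in their rings carries a positive amount of colour 3, so its arc from $O_3$ has load at least 1.

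(ii) Put $z_i=-i\theta$. Put $z_W=-\theta$ for $W\in\mathcal U$ and $z_W=0$ otherwise. By (5) and (6), this defines a balanced function. Represent its values in $[0,1)$.

Take each point $p$ with $z(p)\ne0$ and each line $\lambda$ of type $(j,k)$ through it. Send $z(p)$ along the segment ending in $p,\lambda,D_j$, and $1-z(p)$ along the segment ending in $p,\lambda,D_k$. By Lemma 3, these segments exist and are unique.

Every arc at such a point has load 1. The arcs to the destinations have integer loads because $z$ is balanced. Each of these points other than $p^\pm$ contributes $(0,0,1,1,1)$ to the totals. The points $p^+$ and $p^-$ together contribute $(\theta,\theta,1-\theta,1-\theta,2)$. Counting the points in the rings used gives the bound on $M+1$.

□

**Lemma 5** *Suppose there is an exact cover with $\kappa$ sets. Let $B\ge12(4L+2h+2R\kappa)$ be an integer, let $b_1=b_2=b_3=B+1$, and let $b_k=1$ for $k>3$. Then a lossless solution exists for all residues and all placements of the further terminals at frame nodes.*

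**Proof**

Send $r_k/C$ of each commodity along a shortest path in the frame. All loads are now multiples of $1/C$.

Consider a frame arc with fractional load, labelled $(O_1,O_2)$ in its own gadget. Choose a multiple $\theta\in(0,1/2)$ of $1/(2C)$ such that adding $2\theta$ makes this load an integer. Put the flow of Lemma 4(ii) in the gadget.

Extend its $O_1$–$D_2$ flow over the frame arc so that it starts at $O_2$. Likewise extend its $O_2$–$D_1$ flow so that it starts at $O_1$. The extended paths cost $2L$ and are therefore shortest. They add $2\theta$ to this frame arc and nothing to any other. The gadget now delivers $M$, $M$ and $M+1$ batches of the three commodities.

After all frame arcs have been treated, every load is an integer. The gadgets deliver at most $B$ batches of each of the three commodities. The remaining demands are nonnegative integers, and we send them along shortest paths in the frame.

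□

**Theorem 2** *If $H$ has three disjoint pairs, then $(H,\delta)$ is roundable if and only if $\delta=0$.*

**Proof**

If $\delta=0$, the bounds in (1) coincide. If $\delta_k>0$, place the further terminals so that $O_k$ and $D_k$ are at different frame nodes. Apply Lemma 5 with one element and one set. The lower bound in (1) is attained, and it is below the upper bound by at least $\delta_kL$.

□

**Corollary 1** *Let $K\ge2$, and let $\tau(H)$ be the largest number such that $\sigma<\tau(H)$ implies roundability for every $C$. Its value is as follows.*

| Demand graph $H$ | $\tau(H)$ |
|---|---|
| has three disjoint pairs | $0$ |
| consists of two disjoint triangles | $1/4$ |
| is neither of these, but has a triangle disjoint from a pair | $1/2$ |
| any other | $1$ |

**Proof**

The first two rows, and the lower bounds in the last two, follow from Theorems 1 and 2. In the third row, slack $1/2$ on one pair of the triangle violates condition (ii) of Theorem 1. In the fourth, slack $1/2$ on each of two pairs violates condition (i).

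□

## 4 NP-Completeness

We now fix $C$, $H$ and the residues. The input consists of the network, the costs and the integers $\mu_k$. We assume the following.

**Condition F.** *Some set $S$ of terminals separates three disjoint pairs, and $\delta(S)$ is not an integer.*

Name these three pairs so that $O_1,O_2,O_3\in S$. In the network of Section 3, place the further terminals of $S$ at $O_1$ and the remaining ones at $D_1$.

**Lemma 6** *Under Condition F, every lossless solution has a gadget with nonzero phase.*

**Proof**

Decompose the flow into paths, and cut the paths into segments at the frame nodes. The resulting flow in each gadget is packed. Call a segment *crossing* if exactly one of its ends is in $\{O_1,O_2,O_3\}$.

A shortest path between frame nodes has at most two segments, and it has two only if its ends are opposite. So a path of a pair separated by $S$ has exactly one crossing segment, and a path of any other pair has none. The total flow on crossing segments is therefore congruent to $-\delta(S)$ modulo 1.

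Frame arcs have integer loads. If every phase were zero, each gadget would carry an integer amount between any two frame nodes. The flow on crossing segments would then be an integer, contrary to Condition F.

□

We reduce from the following form of set cover, due to Bellare, Goldwasser, Lund and Russell (1993); see also Arora, Babai, Stern and Sweedyk (1997). *For every constant $c>1$, given a set system and a positive integer $\kappa$, it is NP-hard to distinguish systems that have an exact cover with $\kappa$ sets from systems in which every cover has at least $c\kappa$ sets.*

**Theorem 3** *Fix $C$, $H$ and residues satisfying Condition F. It is NP-complete to decide whether MCOF attains its linear programming bound. This holds even with integer costs at most $32C$ and demands bounded by a polynomial in $n$.*

**Proof**

The problem is in NP, since a given $y$ can be checked by linear programming.

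Take $c=25$, and assume without loss of generality that $\kappa\le|\mathcal W|$. Build the network with $R=2L+h+K$, and use the demands of Lemma 5 with $B=48R\kappa$. The network and the demands have polynomial size, and the costs are at most $2L=32C$.

Suppose there is an exact cover with $\kappa$ sets. Since $4L+2h+2R\kappa\le4R\kappa$, Lemma 5 gives a lossless solution.

Conversely, suppose there is a lossless solution. By Lemmas 6 and 4(i), some gadget carries at least $2R|\mathcal U|$ batches between two opposite frame nodes, where $\mathcal U$ is a cover. These segments cost $2L$, so they are entire commodity paths. The total demand between two opposite nodes is at most $B+K$. Hence

$$2R|\mathcal U|\le48R\kappa+K<2R(24\kappa+1),$$

and $|\mathcal U|\le24\kappa<25\kappa$.

□

**Corollary 2** *Condition F holds, and MCOF with fixed $C$, $H$ and residues is strongly NP-hard, in each of the following cases:*

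*(i) $H$ has three disjoint pairs and $(K-1)C<\sum_kr_k<KC$;*

*(ii) $K=3$, the pairs are disjoint, and $C$ does not divide $r_1+r_2+r_3$;*

*(iii) $K\ge4$, the pairs are pairwise disjoint, and some $r_k\ne C$.*

**Proof**

In (i) we have $0<\sigma<1$. Three disjoint pairs together with one pair of positive slack form a forest. Some $S$ therefore separates all of them, and $0<\delta(S)<1$.

In (ii), let $S$ consist of the origins.

In (iii), let $S$ consist of the origins of three pairs other than pair $k$. Adding $O_k$ to $S$ changes $\delta(S)$ by $\delta_k\in(0,1)$. One of these two sets satisfies Condition F.

□

Case (i) is the direct analogue of Sastry's large residue condition. It includes $C=2$ with one odd demand and two even ones. The next example shows why our proof needs Condition F: without it, the frame alone may give a lossless solution.

**Example 2**

Take the cycle $O_1,O_2,D_1,D_2$ with unit costs, $C=2$, $d_1=3$ and $d_2=1$. Split each commodity equally between its two paths. One batch on each arc then suffices, and the solution is lossless with cost 4.

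Here $r_1+r_2=C$. Designing separately for the full batch and for the residues costs $2+3=5$. The decomposition stated for small residues in Sastry (1997, Theorem 4) therefore fails on this instance. None of our proofs uses it.

□

## 5 The Convex Hull

Let $Y$ be the convex hull of the feasible integer vectors $y$. If $(H,\delta)$ is roundable, then $Y$ is the set of real vectors supporting $b$. Indeed, both sets are polyhedra closed under increasing $y$, and both have minimum $\sum_kb_ka_k$ for every $w\ge0$. The flow constraints with rounded demands then describe $Y$ with $O(Km)$ inequalities.

We show that no compact description exists under Condition F. We use the theorem of Göös, Jain and Watson (2018): *there is an infinite family of bounded degree graphs $J$, with $\nu$ nodes, for which every linear extended formulation of the stable set polytope has $2^{\Omega(\nu/\log\nu)}$ inequalities.* By complementation, the same holds for the vertex cover polytope.

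**Theorem 4** *Fix $C$, $H$ and residues satisfying Condition F. For infinitely many $n$, there is an instance with $n$ nodes and $O(n)$ arcs for which every linear extended formulation of $Y$ has $2^{\Omega(n/\log n)}$ inequalities.*

**Proof**

Let $U$ be the edge set of $J$. For each node $v$ of $J$, put into $\mathcal W$ every nonempty set of edges incident to $v$, and say that $v$ *owns* these sets. Every vertex cover yields an exact cover that uses at most one set from each of its nodes and no other sets. Since the degrees are bounded, we can take $R$ constant. The network then has $\Theta(\nu)$ nodes and arcs.

Consider all demands with the given residues, and all lossless solutions for them on this network. Such solutions exist by Lemma 5. Choose one for which the set $\mathcal G$ of gadgets with nonzero phase has the fewest members. By Lemma 6, we can fix some $g\in\mathcal G$. Let $\theta$ be its phase.

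A gadget outside $\mathcal G$ has integer totals. Its flow can be moved to shortest paths in the frame while keeping all loads integral. We may thus assume that these gadgets carry no flow.

Let $B'$ be the number of points in a gadget, and increase each of the first three demands by $B'$ batches. This is our instance. Let $\Phi$ be the face of $Y$ on which the lower bound in (1) is attained and $y$ vanishes on all gadgets outside $\mathcal G$. In $g$, choose a point $p_W$ of each ring $W$. Using the labels of $g$, define the linear map

$$\psi_v(y)=\sum_{W\text{ owned by }v}y_{O_3p_W}.$$

Let $y$ be a feasible integer vector in $\Phi$, with any corresponding flow. By the choice of $\mathcal G$, the phase of $g$ is nonzero. By Lemma 4(i), $\psi(y)$ is then at least the incidence vector of some vertex cover.

Conversely, take a vertex cover and an exact cover $\mathcal U$ obtained from it. Pool the flow through $g$ in the chosen solution with the added demands. The five totals are at least $(\theta,\theta,B',B',B')$ and are congruent to $(\theta,\theta,-\theta,-\theta,0)$. They therefore exceed the totals in Lemma 4(ii) by nonnegative integers.

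Use the flow of Lemma 4(ii) in $g$, and send the excess along shortest paths in the frame. Shortest paths with the same ends are interchangeable, so this is a lossless solution. It lies in $\Phi$, and $\psi(y)$ is at most the incidence vector of the given vertex cover.

The face $\Phi$ is the convex hull of its feasible integer vectors, and the vertex cover polytope is closed under increasing coordinates within the unit cube. It follows that

$$\{\xi:\ \psi(y)\le\xi\le\mathbf 1\text{ for some }y\in\Phi\}$$

is the vertex cover polytope of $J$. An extended formulation of $Y$ with $s$ inequalities thus gives one for this polytope with $s+2\nu$ inequalities. Hence $s=2^{\Omega(n/\log n)}$.

□

The bound also holds for the convex hull in the variables $(x,y)$, since that hull projects onto $Y$. It does not depend on any complexity assumption.

## 6 Conclusions

We have determined all demand graphs and residues for which shortest paths are always optimal. The threshold on total slack is one batch, a half, a quarter or zero, depending on the demand graph.

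For four or more pairwise disjoint pairs with fixed batch size and residues, the picture is complete. If all demands are multiples of $C$, shortest paths solve the problem and the capacity hull has a formulation of linear size. For every other choice of residues, the problem is strongly NP-hard and has no linear extended formulation of polynomial size. The same dichotomy holds for any demand graph with three disjoint pairs when $\sum_kr_k>(K-1)C$.

We have not classified the complexity of the cases that are neither roundable nor covered by Condition F. Two examples are three disjoint pairs with slack $1/3$ each, and two disjoint triangles with total slack $1/4$.

## 7 References

Arora, S., L. Babai, J. Stern and Z. Sweedyk (1997) "The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations", *Journal of Computer and System Sciences* 54, 317-331.

Atamtürk, A. and O. Günlük (2017) "Multi-Commodity Multi-Facility Network Design", arXiv:1707.03810.

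Bellare, M., S. Goldwasser, C. Lund and A. Russell (1993) "Efficient Probabilistically Checkable Proofs and Applications to Approximation", *25th ACM Symposium on Theory of Computing*, 294-304.

Bienstock, D., S. Chopra, O. Günlük and C.-Y. Tsai (1998) "Minimum Cost Capacity Installation for Multicommodity Network Flows", *Mathematical Programming* 81, 177-199.

Chopra, S., I. Gilboa and S.T. Sastry (1998) "Source Sink Flows with Capacity Installation in Batches", *Discrete Applied Mathematics* 85, 165-192.

De Loera, J.A. and S. Onn (2006) "All Linear and Integer Programs Are Slim 3-Way Transportation Programs", *SIAM Journal on Optimization* 17, 806-821.

Göös, M., R. Jain and T. Watson (2018) "Extension Complexity of Independent Set Polytopes", *SIAM Journal on Computing* 47, 241-269.

Hirai, H. (2010) "Metric Packing for $K_3+K_3$", *Combinatorica* 30, 295-326.

Itai, A. (1978) "Two-Commodity Flow", *Journal of the ACM* 25, 596-611.

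Karzanov, A.V. (1987) "Half-Integral Five-Terminus Flows", *Discrete Applied Mathematics* 18, 263-278.

Karzanov, A.V. (1989) "Polyhedra Related to Undirected Multicommodity Flows", *Linear Algebra and its Applications* 114/115, 293-328.

Krauthgamer, R. and R. Mosenzon (2022) "Exact Flow Sparsification Requires Unbounded Size", arXiv:2207.07363.

Lomonosov, M.V. (1985) "Combinatorial Approaches to Multiflow Problems", *Discrete Applied Mathematics* 11, 1-93.

Magnanti, T.L. and P. Mirchandani (1993) "Shortest Paths, Single Origin-Destination Network Design, and Associated Polyhedra", *Networks* 23, 103-121.

Sastry, T. (1997) "Two Commodity Network Design: The Convex Hull", Working Paper 1411, Indian Institute of Management, Ahmedabad.
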